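\documentclass[12pt,a4paper]{article}
\usepackage{natbib,amsmath,amsfonts,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\RR{\mathbf{R}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\K{\mathsf{K}}

\title{\bf Unconstrained Adaptive Component-wise\\ Multiple-Try Metropolis Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive component-wise multiple-try Metropolis (ACMTM) sampler of Yang, Levi, Craiu and Rosenthal doubles or halves its proposal scales according to how often they are selected. Its convergence has been proved after two modifications, which confine the chain to a compact set and the scales to a compact interval. We remove both. For a class of light-tailed targets on $\RR^d$ that includes all finite Gaussian mixtures, the unmodified sampler converges in total variation from every starting point, at a polynomial rate, and satisfies the strong law of large numbers for all square-integrable functions. Some condition on the target is needed: with the recommended settings and a Cauchy target, there is a positive probability that the sampler never moves.
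\end{abstract}

\section{Introduction}

Adaptive Markov chain Monte Carlo algorithms use their own output to tune their proposal distributions \citep{haario}. The ACMTM algorithm of \citet{yang} does this for a component-wise version of the multiple-try Metropolis sampler \citep{liu,casarin}. Each coordinate has $m$ Gaussian proposals with different scales. At random, increasingly rare times, the smallest and largest scales are doubled or halved if they have been selected unusually often or unusually seldom.

Theorem~1 of \citet{yang} establishes convergence in total variation, by checking the Diminishing Adaptation and Containment conditions of \citet{rr}. It applies to a continuous positive density, after two changes to the algorithm:

\medskip\noindent{\bf (A1)} moves that leave a fixed compact set $K$ are rejected;

\smallskip\noindent{\bf (A2)} the scales are truncated to a fixed interval $[\epsilon,L]\subset(0,\infty)$.

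\medskip\noindent Because of (A1), the limit must be understood as $\pi(\cdot\,|K)$ rather than the target $\pi$. Choosing $K$, $\epsilon$ and $L$ also requires the kind of knowledge that adaptation is meant to supply.

Modifications of the same kind are used in the later variant of \citet{lau}, and the general theory does not remove them. \citet{craiu} and \citet{ry} allow an unbounded state space, but require bounded jumps and a fixed kernel outside a compact set. The results of \citet{lrr} on adaptive Metropolis-within-Gibbs, and those of \citet{air} and \citet{hr} on rare adaptation, rely on uniform control of the kernels, which is lost when a scale tends to zero or infinity. \citet{chotard} replaces compactness by the assumption that the states and parameters are bounded in probability. The results closest to ours are those of \citet{sv} and \citet{vihola}, for full-dimensional random walk Metropolis with super-exponential tails and regular contours. In particular, Vihola proves a strong law with one unconstrained scale, updated with vanishing step sizes. ACMTM has $2d$ interacting scale parameters, and its step sizes do not vanish.

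We prove that ACMTM converges to $\pi$ itself with neither (A1) nor (A2), and we add a rate of convergence and a strong law (Theorem~\ref{main}). The adaptation rule and schedule are those of \citet{yang}, whose choice of schedule is covered for $3\le m\le33$; their experiments use $3\le m\le30$. The targets covered include those of \citet{sv} whose second derivatives obey a growth bound. For log-concave targets the contour condition is not needed.

The argument has three parts. First, there are about $\sqrt n$ adaptations in $n$ iterations, each with finitely many outcomes. Counting these outcomes shows that the chain cannot reach points where $\log(1/\pi)$ is much larger than $\sqrt n$, whatever the scales do. Second, at all other points the selection step discourages extreme scales. The rule still makes infinitely many mistakes, because some adaptations follow each other closely, but the mistakes accumulate only logarithmically. Third, the resulting scales give a relaxation time much shorter than $\sqrt n$, the typical wait between adaptations. The idea of bounding a scale in terms of the state, while allowing polynomial growth, comes from \citet{vihola}. The separate treatment of the intervals between adaptations follows \citet{air}. The counting step is analogous to the description-length bounds of adaptive data analysis \citep{dwork}.

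Section~\ref{sec:cmtm} bounds the relaxation time of the non-adaptive sampler for all scales. Section~\ref{sec:adapt} proves the convergence theorem and gives the Cauchy counterexample (Theorem~\ref{fail}). Section~\ref{sec:appl} checks the assumptions for several families of targets, and Section~\ref{sec:disc} discusses what remains open.

\section{Component-wise multiple-try Metropolis}\label{sec:cmtm}

\subsection{Algorithm}

Let $\pi$ be a continuous positive probability density on $\RR^d$. Fix $m\ge3$ and $\alpha>0$; \citet{yang} recommend $m=20$ and $\alpha=2.9$. Coordinate $k$ has scales
\[
0<a_k=\sigma_{k,1}<\dots<\sigma_{k,m}=b_k
\]
in geometric progression, and $\gamma$ denotes the array of all scales. When discussing one coordinate we drop the index $k$, identify the line along which it moves with $\RR$, and write $\pi$ for the restriction of the density to this line. Put $w(x,t)=|t|^\alpha\pi(x+t)$. With independent standard normal variables $Z_j,Z_j^*$, the update from $x$ is as follows.
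\begin{enumerate}
\item Set $t_j=\sigma_jZ_j$. Select $J$ with probabilities proportional to $w(x,t_j)$, and let $y=x+t_J$.
\item Set $t^*_J=-t_J$, and $t_j^*=\sigma_jZ_j^*$ for $j\ne J$.
\item Move to $y$ with probability $\min\{1,\sum_jw(x,t_j)/\sum_jw(y,t_j^*)\}$.
\end{enumerate}
One iteration of the component-wise multiple-try Metropolis (CMTM) sampler updates coordinates $1,\dots,d$ in turn. Write $\K_k$ for the kernel of the $k$th update and $r_k(x)$ for its rejection probability.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the target, the fixed settings of the algorithm and its initial values, but never on the current scales or on time.

Let $\varphi_j$ be the $N(0,\sigma_j^2)$ density and $\varphi=\sum_j\varphi_j$. For $y=x+t\ne x$, the density of a move from $x$ to $y$ is $F(x,y)/\pi(x)$, where
\begin{gather*}
F(x,y)=|t|^\alpha\pi(x)\pi(y)\sum_j\varphi_j(t)\,\EE\frac1{\max(W_j,W_j^*)},\\
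W_j=|t|^\alpha\pi(y)+\sum_{i\ne j}w(x,\sigma_iZ_i),\qquad
W^*_j=|t|^\alpha\pi(x)+\sum_{i\ne j}w(y,\sigma_iZ^*_i).
\end{gather*}
Thus $F$ is symmetric, so the update is reversible, and
\begin{equation}\label{upper}
F(x,y)\le\varphi(t)\min\{\pi(x),\pi(y)\}.
\end{equation}
For a lower bound, let $\eta=1/(4m+4)$. Call $x$ {\it $v$-quiet} if $\PP(w(x,\sigma_jZ_j)\le v)\ge\eta/10$ for every $j$. If $x$ and $y$ are $v$-quiet and $v\ge|t|^\alpha\max\{\pi(x),\pi(y)\}$, then $\max(W_j,W_j^*)\le mv$ with probability at least $(\eta/10)^{2m-2}$. In that case
\begin{equation}\label{lower}
F(x,y)\ge c\,\varphi(t)\,|t|^\alpha\pi(x)\pi(y)/v .
\end{equation}

\subsection{Assumptions on the Target}

Write $\pi\propto e^{-U}$, with $U$ twice continuously differentiable and bounded below. Adding a constant, we take $U\ge2$. A {\it coordinate direction} is one of the vectors $\pm e_1,\dots,\pm e_d$. We use the following conditions, in which $0<\lambda<1$. Simple sufficient conditions are given in Section~\ref{sec:appl}.

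\medskip\noindent{\bf (B1)} There are $\delta>0$ and a measurable function $g$, with $g(x)/\log U(x)\to\infty$ as $|x|\to\infty$, such that every $x$ outside some ball has a coordinate direction $e$ with
\[
\langle e,\nabla U(x+te)\rangle\le-g(x)\qquad\text{for }0\le t\le\delta .
\]

\noindent{\bf (B2)} $\partial_k^2U\le CU^\lambda$ for every $k$.

\medskip\noindent{\bf (B3)} There is a $C$ such that, for every coordinate direction $e$,
\[
(t')^\alpha\pi(x+t'e)\le t^\alpha\pi(x+te)\quad\text{whenever } U(x)\le h,\ \ e^{-h}\le t\le t',\ \ t'\ge Ch^\lambda .
\]

Condition (B1) is of the type used by \citet{fmrr} for Metropolis-within-Gibbs. Condition (B3) says that very long jumps receive less weight than shorter ones.

Decreasing $\delta$, we assume that it is an integer power of $2$ and at most $1$. Outside some ball, each step of length $\delta$ supplied by (B1) lowers $U$ by at least $\delta$. Repeating such steps from $x$ must lead into the ball within a distance $U(x)$, so
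\begin{equation}\label{linear}
U(x)\ge|x|-C .
\end{equation}
We also note that a nonnegative $C^2$ function $\phi$ on $\RR$ satisfies
\begin{equation}\label{taylor}
\phi(t)\le\phi(t)+\phi(-t)\le2\phi(0)+t^2\sup_{|u|\le|t|}\phi''(u).
\end{equation}

\subsection{How Much Do Poor Scales Cost?}

We shall bound the relaxation time by a multiple of
\[
\Theta(\gamma)=\max_k\max\{b_k,b_k^{-2}\}.
\]
The difficulty is that trials at very different scales compete with each other. Our first lemma finds a scale at which a trial can win. We work on one line. Let $s_j$ be the integer power of $2$ with $s_j\le\sigma_j<2s_j$. For an interval $I$, let $q(I)$ be the lower $\eta$-quantile of the values of $\pi$ under the uniform distribution on $I$. Thus $\pi\le q(I)$ on at least a fraction $\eta$ of $I$, and $\pi<q(I)$ on at most a fraction $\eta$. Lebesgue measure is written $|\cdot|$.

\begin{lemma}\label{good}
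Let $\cS$ be a set of at most $m+1$ integer powers of $2$ that contains $s_1,\dots,s_m$. For each $x$ there are $s\in\cS$ and a Borel set $G\subset[x+s/2,x+s]$ with $|G|\ge s/4$ such that, for every $y\in G$, both $x$ and $y$ are $s^\alpha\pi(y)$-quiet, and
\begin{equation}\label{dom}
s^\alpha\pi(y)\ge u^\alpha q([x,x+u])\qquad\text{for all }u\in\cS .
\end{equation}
\end{lemma}

\begin{proof}
Choose $s\in\cS$ to maximize $s^\alpha q([x,x+s])$. For $u\in\cS$, let $I_u(y)$ be the interval of the form $[x+iu,x+(i+1)u)$, $i$ an integer, that contains $y$. Let $G$ consist of those $y\in[x+s/2,x+s)$ with $\pi(y)\ge q(I_u(y))$ for all $u\in\cS$, $u\le s$. Then $|G|\ge s/2-(m+1)\eta s=s/4$. The condition for $u=s$ gives \eqref{dom}.

Suppose that $z$ lies in an interval $I$ of length $s_j$. The $N(z,\sigma_j^2)$ density is at least $1/(10s_j)$ on $I$. With probability at least $\eta/10$, therefore, the $j$th trial from $z$ lands in $I\cap\{\pi\le q(I)\}$ and has weight at most $s_j^\alpha q(I)$. Take $z\in\{x,y\}$ and $I=I_{s_j}(z)$. If $z=x$ or $s_j>s$, then $I=[x,x+s_j)$ and this weight is at most $s^\alpha\pi(y)$ by \eqref{dom}. Otherwise the same bound follows from the definition of $G$.
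\end{proof}

Applying \eqref{lower} with $v=s^\alpha\max\{\pi(z),\pi(z')\}$, we obtain
\begin{equation}\label{flow}
F(z,z')\ge c\,\varphi(s)\min\{\pi(z),\pi(z')\}\quad\text{for } z,z'\in G\cup\{x\},\ |z-z'|\ge s/32 .
\end{equation}
Note that $\varphi(s)\ge c/s$ if $s$ is one of the $s_j$.

To handle a systematic scan we must exclude nearly periodic updates. We use odd cycles for this, as in \citet{ds}.

\begin{lemma}\label{neg}
On every line, $\langle f,(I+\K)f\rangle\ge c\|f\|^2$ for $f\in L^2(\pi)$, with $c$ depending only on $m$ and $\alpha$.
\end{lemma}

\begin{proof}
Put $\Psi(x,y)=F(x,y)(f(x)+f(y))^2$. The left side equals $2\int rf^2\pi+\frac12\iint\Psi$. Apply Lemma~\ref{good} at $x$ with $\cS=\{s_1,\dots,s_m\}$, and say $s=s_j$. Let $G^-$ be the set of $y\in G$ with $\pi(y)\le\pi(x)/(2^{\alpha+1}m)$.

Suppose that $|G^-|\ge s/8$. With probability at least $c$, trial $j$ lands at some $y\in G^-$ and all trial weights are at most $s^\alpha\pi(y)$. Trial $j$ is then selected with probability at least $2^{-\alpha}/m$, and its acceptance ratio is at most $ms^\alpha\pi(y)/((s/2)^\alpha\pi(x))\le1/2$. Hence $r(x)\ge c$.

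Otherwise, the pairs $y,y'\in G\setminus G^-$ with $|y-y'|\ge s/32$ have measure at least $s^2/128$. For each pair, \eqref{flow} gives $F\ge c\pi(x)/s$ on all three sides of the triangle $x,y,y'$. Also
\[
2f(x)=\{f(x)+f(y)\}-\{f(y)+f(y')\}+\{f(y')+f(x)\}.
\]
Square this identity and average over the pairs. In both cases we have shown that
\[
\pi(x)f(x)^2\le C\Big\{r(x)\pi(x)f(x)^2+\int\Psi(x,y)\,dy+\sum_j\frac1{s_j}\iint_{[x,x+s_j]^2}\Psi\Big\}.
\]
Integration over $x$ proves the lemma.
\end{proof}

A chain started at a point $x_0$ has a singular distribution until every coordinate has moved. We treat this initial phase at the same time. For $A\subset[d]=\{1,\dots,d\}$, let $\pi_A$ be the measure $\pi(x)\,dx_A$ on $\{x:x_k=x_{0,k}\text{ for }k\notin A\}$. It is finite by \eqref{linear}, and $\pi_\emptyset$ is a mass $\pi(x_0)$ at $x_0$. Let $\K_k^A=\K_k$ for $k\in A$, and let $\K_k^A$ be multiplication by $r_k$ for $k\notin A$. These are self-adjoint contractions of $L^2(\pi_A)$. The product $\K^A_\gamma=\K_d^A\cdots\K_1^A$ evolves densities for the chain that is killed when a coordinate outside $A$ moves.

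\begin{proposition}\label{gap}
Assume (B1). For every $\gamma$,
\[
\|\K_\gamma^Af\|\le e^{-c/\Theta(\gamma)}\|f\|\qquad\text{in }L^2(\pi_A).
\]
This holds for all $f$ if $A\ne[d]$, and for all $f$ of mean zero if $A=[d]$.
\end{proposition}

\begin{proof}
Let $\cE_k(f)=\langle f,(I-\K_k^A)f\rangle$. For $k\notin A$ this is $\int(1-r_k)f^2d\pi_A$. For $k\in A$ it is $\frac12\iint F(x,y)(f(y)-f(x))^2dx\,dy$, integrated over the lines in direction $k$. We first prove that
\begin{equation}\label{poincare}
\|f\|^2\le C\Theta\sum_k\cE_k(f).
\end{equation}
Fix $\varepsilon=1/(32d(m+1))$, and let $B=[-R,R]^d$ for a large $R\ge1$ that will not depend on $\gamma$.

\smallskip{\it The tails.} Let $B_k$ be the set of $x\notin B$ for which (B1) holds with $e=e_k$ or $e=-e_k$. We claim that $1-r_k\ge c/\Theta$ on $B_k$, and that for every $f$
\begin{equation}\label{hardy}
\int_{B_k}f^2d\pi_A\le C\Theta\,\cE_k(f)+16(m+1)\varepsilon\|f\|^2 .
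\end{equation}
For $k\notin A$, the first claim implies the second. Take $x\in B_k$ and orient its line along $e$, so that $\pi$ increases on $[x,x+\delta]$.

Suppose that $b\ge\delta$. Apply Lemma~\ref{good} with $\cS=\{\delta,s_1,\dots,s_m\}$. For $y\in G$, \eqref{dom} gives
\[
s^\alpha\pi(y)\ge\delta^\alpha e^{\eta\delta g(x)}\pi(x).
\]
In particular $U(y)\le U(x)+\alpha\log(s/\delta)$. Since \eqref{linear} gives $s/2\le U(x)+U(y)+C$, it follows that $s\le CU(x)$. Consequently $\pi(y)/\pi(x)\ge cU(x)^{-\alpha}e^{\eta\delta g(x)}\ge1/\varepsilon$ if $R$ is large. As $\varphi(\delta)\ge c/b$, \eqref{flow} now yields $F(x,y)\ge c\pi(x)/(s\Theta)$ on $G$. This proves the first claim. Averaging $f(x)^2\le2(f(y)-f(x))^2+2f(y)^2$ over $G$ gives
\[
\pi(x)f(x)^2\le C\Theta\int F(x,y)(f(y)-f(x))^2dy+8\varepsilon\sum_{u\in\cS}\frac1u\int_{x-u}^{x+u}\pi f^2 ,
\]
and integration proves \eqref{hardy}.

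Suppose instead that $b<\delta$. Let $N=\lceil\delta/b\rceil$, take $t\in[\delta/(2N),\delta/N]\subset[b/4,b]$, and put $z_i=x+it$ for $0\le i\le N$. Any trial from $z_i$ or $z_{i+1}$ lands between these two points with probability at least $\PP(0<Z_1<1/4)>\eta/10$. Both points are thus $t^\alpha\pi(z_{i+1})$-quiet, and $F(z_i,z_{i+1})\ge c\pi(x)/b$ by \eqref{lower}. The case $i=0$ proves the first claim. For large $R$ we have $\pi(z_N)\ge e^{\delta g(x)/2}\pi(x)\ge\pi(x)/\varepsilon$, so
\[
\pi(x)f(x)^2\le CNb\sum_{i<N}F(z_i,z_{i+1})(f(z_{i+1})-f(z_i))^2+2\varepsilon\pi(z_N)f(z_N)^2 .
\]
Average over $t$ and integrate over $x$, allowing for both orientations. The result is at most $CN^2\cE_k(f)+4\varepsilon\|f\|^2$. Since $N^2\le C\Theta$, this proves \eqref{hardy}.

\smallskip{\it The centre.} Let $\tau=\min(b,1)$. Every point of $[-5R,5R]^d$ is $C\tau^\alpha$-quiet. For $b\ge1$ this holds because its weights are bounded, by \eqref{linear}; for $b<1$, consider the event $|Z_j|\le1$. By \eqref{lower}, $F(x,x+t)\ge c/b$ within this cube when $\tau\le t\le3\tau$. In particular $1-r_k\ge c/\Theta$ on $B$ for every $k$. If $A\ne[d]$, choose $k\notin A$ to get $\int_Bf^2d\pi_A\le C\Theta\cE_k(f)$. Together with \eqref{hardy} and the choice of $\varepsilon$, this gives \eqref{poincare}.

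Now let $A=[d]$. On a line meeting $B$, join $x\in[-R,R]$ to $z\in[4R,5R]$ by $N=\lceil2R/\tau\rceil$ equal steps. Their length $t=(z-x)/N$ lies in $[\tau,3\tau]$. By Cauchy--Schwarz and the substitution $dz=N\,dt$,
\[
\int_{-R}^R\int_{4R}^{5R}(f(z)-f(x))^2dz\,dx\le CN^3b\iint F(x,y)(f(y)-f(x))^2dx\,dy ,
\]
and $N^3b\le C\Theta$. Up to a constant, the left side bounds the variance of $f$ under the uniform distribution on $[-R,R]$. Variance under a product measure is at most the sum of the mean coordinate-wise variances (the Efron--Stein inequality). Hence $\int_B(f-f_B)^2d\pi\le C\Theta\sum_k\cE_k(f)$, where $f_B$ is the Lebesgue average of $f$ on $B$. Apply \eqref{hardy} to $f-f_B$ and use $\|f\|\le\|f-f_B\|$ to obtain \eqref{poincare}.

\smallskip{\it The scan.} We finish with a standard telescoping argument; see \citet{kwon} for a recent version. Let $f_0=f$, $f_k=\K_k^Af_{k-1}$ and $\Delta=\|f\|^2-\|f_d\|^2$. By Lemma~\ref{neg} the spectrum of each $\K_k^A$ lies in $[-1+c,1]$. Therefore
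\[
\|f_{k-1}\|^2-\|f_k\|^2\ge c\,\cE_k(f_{k-1}),\qquad\|f_k-f_{k-1}\|^2\le2\cE_k(f_{k-1}).
\]
It follows that $\cE_k(f)\le2\cE_k(f_{k-1})+4\|f-f_{k-1}\|^2\le C\Delta$. By \eqref{poincare}, $\Delta\ge c\|f\|^2/\Theta$.
\end{proof}

\section{Adaptive component-wise multiple-try Metropolis}\label{sec:adapt}

\subsection{CMTM Discourages Extreme Scales}

For a given coordinate, let $p_j$ be the probability that the update from $x$ selects trial $j$. Part (a) of the next lemma requires no bound on the slope of $U$ at $x$.

\begin{lemma}\label{select}
Assume (B2) and (B3). For each $\varepsilon>0$ there is a $C_\varepsilon\ge1$ such that the following hold whenever $U(x)\le h$.

(a) If $b\le h^{-\lambda/2}/C_\varepsilon$, then $p_1\le1/m+\varepsilon$. If also $b/a\ge C_\varepsilon$, then $p_m\ge1/2-\varepsilon$.

(b) If $b\ge C_\varepsilon h^\lambda$ and $a\ge e^{-h}$, then $p_m\le1/m+\varepsilon$.
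\end{lemma}

\begin{proof}
(a) Let $\phi(t)=U(x+t)$ and $M=\max_{[-1,1]}\phi$. By \eqref{taylor} and (B2), $M\le2h+CM^\lambda$, so $M\le Ch$. Thus $H(t)=-\phi(t)+Ch^\lambda t^2$ is convex on $[-1,1]$. Extend it to a convex function on $\RR$, and let $\tilde p_j$ be the selection probabilities for the weights $\tilde w(t)=|t|^\alpha e^{H(t)}$. Choose $z_0$ with $\PP(\max_j|Z_j|>z_0)\le\varepsilon/4$, and let $C_\varepsilon\ge z_0$. When $\max_j|Z_j|\le z_0$, the two sets of weights differ, apart from a common constant, by factors between $\exp(-Cz_0^2/C_\varepsilon^2)$ and $1$. Hence $|p_j-\tilde p_j|\le\varepsilon/2$ if $C_\varepsilon$ is large.

We show that $\tilde p_i\le\tilde p_j$ for $i<j$, which gives $\tilde p_1\le1/m$. Condition on the sum $W$ of the other $m-2$ weights, and put $\Phi(u,v)=(u-v)/(u+v+W)$. This function is antisymmetric and is increasing in $u$. The conditional value of $\tilde p_j-\tilde p_i$ is
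\[
\iint_{s>t>0}\{\varphi_j(s)\varphi_i(t)-\varphi_j(t)\varphi_i(s)\}\sum_{\pm,\pm}\Phi(\tilde w(\pm s),\tilde w(\pm t))\,ds\,dt .
\]
The expression in braces is nonnegative, since $\varphi_j/\varphi_i$ increases on $(0,\infty)$. Let $u\ge v$ be the two values $\tilde w(\pm t)$. By convexity, both the maximum and the product of $\tilde w(\pm t)$ increase with $t>0$. So the larger of $\tilde w(\pm s)$ is $zu$ for some $z\ge1$, and the smaller is at least $v/z$. The sum of four terms is nonnegative, because
\begin{align*}
\Phi(zu,u)+\Phi(v/z,v)&=\frac{z-1}{z+1+W/u}-\frac{z-1}{z+1+zW/v}\ge0,\\
\Phi(zu,v)+\Phi(v/z,u)&=\frac{zu-v}{zu+v+W}-\frac{zu-v}{zu+v+zW}\ge0 .
\end{align*}

For the second assertion, fix $\zeta\in(0,1)$. As $b/a\to\infty$, the probability that $|t_j|\le\zeta|t_m|$ for all $j<m$ tends to one. Given the absolute values, with probability at least $1/2$ the point $t_m$ maximizes $H$ on $[-|t_m|,|t_m|]$. On these two events, trial $m$ has at least a fraction $1/(1+m\zeta^\alpha)$ of the total weight. Taking $\zeta$ small and then $C_\varepsilon$ large gives $\tilde p_m\ge1/2-\varepsilon/2$.

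(b) Choose $\zeta\in(0,1)$ with $\PP(\min_j|Z_j|<\zeta)\le\varepsilon$. Apply (B3) with $h+\log(1/\zeta)$ in place of $h$. For large $C_\varepsilon$, it shows that $w(x,\sigma_jZ_j)\ge w(x,bZ_j)$ whenever $|Z_j|\ge\zeta$. By exchangeability,
\[
p_m\le\varepsilon+\EE\frac{w(x,bZ_m)}{\sum_jw(x,bZ_j)}=\varepsilon+\frac1m .\qedhere
\]
\end{proof}

\subsection{The Unconstrained ACMTM Algorithm}\label{sec:alg}

Fix a positive integer $\beta$ and probabilities $P_i$ with $\sqrt i\,P_i\to1$. \citet{yang} use $\beta=100$ and $P_i=\max(0.99^{i-1},i^{-1/2})$. After iteration $\beta i$, toss an independent coin with success probability $P_i$. The times of the successes are the {\it adaptation times}, and they divide the run into {\it epochs}. At an adaptation time, let $S_{k,j}$ be the fraction of iterations in the epoch just completed in which coordinate $k$ selected trial $j$. Then do the following for each $k$.
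\begin{enumerate}
\item If $S_{k,m}>2/m$, double $b_k$. If $S_{k,m}<1/(2m)$ and $2a_k<b_k$, halve $b_k$.
\item If $S_{k,1}>2/m$, halve $a_k$. If $S_{k,1}<1/(2m)$ and $2a_k<b_k$ for the new $b_k$, double $a_k$.
\item Put the remaining scales in geometric progression between $a_k$ and $b_k$.
\end{enumerate}
This is Algorithm~1 of \citet{yang}, without (A1) and (A2).

Since $\sum_iP_iP_{i+1}=\infty$, epochs of only $\beta$ iterations occur infinitely often, so the frequencies $S_{k,j}$ never become uniformly reliable. Their errors will enter through
\[
\kappa=\sum_{j\ge1}\Big\{\PP\big(\mathrm{Bin}(\beta j,1/m)>2\beta j/m\big)+e^{-2\beta j/9}\Big\}.
\]

\begin{lemma}\label{kappa}
Let $\beta\ge100$. Then $\kappa<1/6$ if $\beta\ge3m$, and $\kappa<1/12$ if $\beta\ge4m$.
\end{lemma}

\begin{proof}
Let $N=\beta j$, $\mu=N/m$ and $l=\lfloor2\mu\rfloor+1$. From $l$ onwards, successive binomial probabilities have ratio at most $1/2$. The tail probability is therefore at most
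\[
\frac{2\mu^l}{l!}\exp\Big\{-\mu+\frac{l(2\mu+1-l)}{2N}\Big\}\le\frac{(e/4)^\mu e^{\mu/100}}{\sqrt{3\mu}}\le\frac{0.687^\mu}{\sqrt{3\mu}} .
\]
Here we used $l!\ge\sqrt{6l}\,(l/e)^l$, $(e\mu/l)^l\le(e/2)^{2\mu}$ and $l(2\mu+1-l)\le2\mu$. If $\beta\ge um$, summation gives $\kappa\le(3u)^{-1/2}\,0.687^u/(1-0.687^u)+10^{-9}$. This is less than $0.161$ for $u=3$, and less than $0.083$ for $u=4$.
\end{proof}

\subsection{Stability of the Scales}

In this subsection and the next, $s$ and $t$ denote iteration numbers. Let $X_t$ be the state after iteration $t$, with $X_0=x_0$. Let $\Gamma_t$ be the scales used in iteration $t$, and $N_t$ the number of adaptation times strictly before $t$. If $N$ counts the adaptation times in a deterministic set $\mathcal T$, then
\begin{equation}\label{mgf}
\EE z^N\le\exp\Big\{(z-1)\sum_{\beta i\in\mathcal T}P_i\Big\},\qquad z\ge1 .
\end{equation}
In particular $\EE z^{N_t}\le e^{C\sqrt t}$ for fixed $z$.

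Call $(\Gamma_1,\dots,\Gamma_t)$ the {\it history} at time $t$. Each adaptation has at most $Q=9^d$ outcomes. Given the coins, there are thus at most $Q^{N_t}$ possible histories. To each one corresponds a {\it prescribed chain}, which starts at $x_0$ and uses that sequence of scales regardless of what it observes.

\begin{lemma}\label{count}
Condition on the coins and fix a possible history at time $t$.

(a) The probability that ACMTM has this history and that its path lies in a given set is at most the probability that the path of the prescribed chain lies in that set.

(b) Consider the prescribed chain after at most $dt$ coordinate updates. The law of its state, restricted to the event that exactly the coordinates in $A$ have moved so far, is at most $M_t\pi_A$, where $M_t=C(t2^{N_t})^d$.
\end{lemma}

\begin{proof}
For (a), run the two chains with the same random numbers. They agree for as long as ACMTM follows the given history.

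For (b), all scales are at least $c2^{-N_t}$, so $\varphi\le v:=C2^{N_t}$. We claim that after $l$ updates the density with respect to $\pi_A$ is at most $(1+lv)^{\#A}/\pi(x_0)$. This holds for $l=0$. An update of $k\notin A$ can only decrease the density. An update of $k\in A$ leaves $\pi_A$ invariant, and adds mass from $A\setminus\{k\}$. By \eqref{upper}, the added density is at most $v(1+lv)^{\#A-1}/\pi(x_0)$. The claim follows by induction.
\end{proof}

\begin{proposition}\label{scales}
Assume (B1)--(B3), and let $\Theta_n^*=\max_{t\le n}\Theta(\Gamma_t)$. For every $\chi>\max(\lambda/2,3\kappa)$,
\[
\EE\min(\Theta_n^*,n)=O(n^\chi).
\]
\end{proposition}

\begin{proof}
{\it The states.} Put $h_t=\sqrt t\log^2n$. By \eqref{linear}, $\pi_A(U>h)\le Ce^{-h/2}$. If $Y$ is one of the $d+1$ states visited in iteration $t$, including $X_{t-1}$, then Lemma~\ref{count} and \eqref{mgf} give
\[
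\PP(U(Y)>h_t)\le Ce^{-h_t/2}\,\EE[Q^{N_t}M_t]\le\exp(C\sqrt t-h_t/2).
\]
By Markov's inequality for $2^{N_t}$, the same bound holds for the probability that a scale in $\Gamma_t$ is less than $e^{-h_t}$. Outside an event of probability $O(1/n)$ we therefore have, in every iteration $t\le n$,
\begin{equation}\label{confined}
U\le h_t\text{ at all states visited},\qquad\min_ka_k\ge e^{-h_t}.
\end{equation}

{\it Misleading epochs.} Fix a coordinate, a number $\kappa'\in(\kappa,\chi/3)$ and a small $\varepsilon>0$. We may generate each update by first drawing an independent uniform variable $V$, then taking the smallest $J$ with $V\le p_1+\dots+p_J$, and then drawing everything else conditionally on $J$. Thus $J=1$ when $V\le p_1$, and $J=m$ when $V>1-p_m$.

Call an epoch {\it high} if more than a fraction $2/m$ of its $V$'s exceed $1-1/m-\varepsilon$. Call it {\it low} if more than a fraction $2/m$ are at most $1/m+\varepsilon$, or if less than a fraction $1/(2m)$ exceed $1/2+\varepsilon$. These definitions do not involve the states or the scales. Let $E^+_s$ and $E^-_s$ count the high and low epochs that start at adaptation times in $[s,n]$. We claim that, for small enough $\varepsilon$,
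\begin{equation}\label{errors}
\EE\,4^{E_s^\pm}\le C(n/s)^{3\kappa'},\qquad1\le s\le n .
\end{equation}

Fix one of the two types. Given the coins, epochs are of this type independently, with a probability $\theta_j$ for length $\beta j$. Since $1/(2m)\le1/6$, Hoeffding's inequality bounds the second alternative in the definition of a low epoch by $\exp\{-2\beta j(1/3-\varepsilon)^2\}$. It also justifies dominated convergence in $j$ as $\varepsilon\to0$. We may thus choose $\varepsilon$ and $\kappa''$ with $\sum_j\theta_j<\kappa''<\kappa'$.

Let $u_i=\EE\,4^{E^\pm_{\beta i}}$, and let $v_i$ be the same expectation conditional on an adaptation at $\beta i$. Both equal $1$ when $\beta i>n$, and $u_i$ is nonincreasing. Conditioning on coin $i$, and on the next adaptation time, gives
\[
u_i=P_iv_i+(1-P_i)u_{i+1},\qquad v_i\le u_{i+1}+3\sum_{j\ge1}P_{i+j}\theta_jv_{i+j}.
\]
For all $i$ beyond some $i_0$ independent of $n$, we have $(1+3\kappa''i^{-1/2})\sum_jP_{i+j}\theta_j\le\kappa''i^{-1/2}$. Backward induction then gives $v_i\le(1+3\kappa''i^{-1/2})u_{i+1}$. After increasing $i_0$, it follows that $u_i\le(1+3\kappa'/i)u_{i+1}$. For the remaining $i$ use $u_i\le4u_{i+1}$. Multiplying these inequalities proves \eqref{errors}.

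\smallskip{\it The scales.} Assume \eqref{confined}, and consider an epoch that ends at time $s\le n$. Lemma~\ref{select} applies to all its updates with $h=h_s$. If $b\ge C_\varepsilon h_s^\lambda$ and the epoch is not high, then $S_m\le2/m$ and $b$ does not increase. Look back from any iteration up to $n$ to the last adaptation that was entered with $b<C_\varepsilon h_s^\lambda$, or to the start of the run if there is none. This gives
\[
b\le C\max_{1\le s\le n}h_s^\lambda\,2^{E_s^+}.
\]

For the lower bound put $\xi=\max(a,b/C_\varepsilon)$, so that $\xi\le b\le C_\varepsilon\xi$. An adaptation changes $\xi$ by a factor of at most $2$. Suppose that $\xi\le h_s^{-\lambda/2}/C_\varepsilon^2$ and the epoch is not low. By Lemma~\ref{select}(a), $a$ is not halved, and neither is $b$ if $b/a\ge C_\varepsilon$. Hence $\xi$ does not decrease. Looking back as before,
\[
b^{-2}\le\xi^{-2}\le C\max_{1\le s\le n}h_s^\lambda\,4^{E_s^-}.
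\]
Finally, split the range of $s$ into dyadic intervals. By \eqref{errors}, each of the two maxima has expectation at most
\[
C\sum_{s=2^l\le n}h_{2s}^\lambda(n/s)^{3\kappa'}\le Cn^{\max(\lambda/2,3\kappa')}\log^3n .
\]
Sum over the coordinates. The event that \eqref{confined} fails contributes $O(1)$.
\end{proof}

\subsection{Convergence of Unconstrained ACMTM}

\begin{theorem}\label{main}
Let $\pi$ satisfy (B1)--(B3), and run the algorithm of Section~\ref{sec:alg} with $\beta\ge\max(100,3m)$, from any point of $\RR^d$ and any initial scales. Then
\[
\rho_*=\tfrac12-\max(\lambda/2,\,3\kappa)
\]
is positive, and for every $\rho<\rho_*$,
\begin{equation}\label{tv}
\sup_B|\PP(X_n\in B)-\pi(B)|=O(n^{-\rho}),
\end{equation}
where the supremum is over Borel sets. Moreover, for every measurable $f:\RR^d\to\RR$ with $\pi(f^2)<\infty$,
\[
\frac1n\sum_{t=1}^nf(X_t)\to\pi(f)\qquad\text{almost surely.}
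\]
\end{theorem}

\begin{proof}
Lemma~\ref{kappa} gives $\rho_*>0$. Let $0<\rho<\rho_*$, let $n$ be large, and put $n_0=\lfloor n/2\rfloor$ and $\vartheta=\sqrt n/\log^4n$. Call a history {\it admissible} if $\Theta\le\vartheta$ throughout. Let $\cG$ be the event that the history at time $n$ is admissible and that every coordinate has moved by time $n_0$.

\smallskip{\it Step 1: $\PP(\cG^c)=O(n^{-\rho})$.} Proposition~\ref{scales} and Markov's inequality give $\PP(\Theta_n^*>\vartheta)=O(n^{-\rho})$. Suppose that some coordinate has not moved by time $n_0$. The set of coordinates that have moved has then grown at most $d-1$ times. So it equals some fixed $A\ne[d]$ throughout one of the first $d$ blocks of $\lfloor n_0/d\rfloor$ iterations. For the prescribed chain of an admissible history, this has probability at most $CM_ne^{-cn/\vartheta}$, by Lemma~\ref{count}(b) and Proposition~\ref{gap}. Sum over histories using Lemma~\ref{count}(a), and average over the coins. The total is at most $\exp(C\sqrt n-c\sqrt n\log^4n)$.

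\smallskip{\it Step 2: a bound on densities.} Condition on the coins, and let $n_0\le t\le n$. For an admissible history $\omega$ at time $t$, restrict the law of $X_t$ to the event that the history is $\omega$ and all coordinates moved by time $n_0$. Let $f_{t,\omega}$ be its density with respect to $\pi$, and put
\[
D_t=\sum_\omega\|f_{t,\omega}\|_{L^2(\pi)} .
\]
This depends only on the coins tossed strictly before time $t$. By Lemma~\ref{count}, $D_{n_0}\le Q^{N_{n_0}}M_{n_0}$.

Suppose that $n_0\le s<t$ and that $(s,t)$ contains no adaptation time. Let $\omega'$ be the part of $\omega$ up to time $s$. The event defining $f_{t,\omega}$ is determined before iteration $s+1$ begins. On it, $X_s$ has density at most $f_{s,\omega'}$, and the next $t-s$ iterations use one fixed array $\gamma$. Proposition~\ref{gap} gives
\begin{equation}\label{contract}
\|f_{t,\omega}-\pi(f_{t,\omega})\|\le e^{-c(t-s)/\Theta(\gamma)}\|f_{s,\omega'}\| .
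\end{equation}
Each $\omega'$ has at most $Q$ extensions, and $\sum_\omega\pi(f_{t,\omega})\le1$. Hence $D_t\le1+Qe^{-c(t-s)/\vartheta}D_s$. Write $N(s,t)$ for the number of adaptation times in $(s,t)$. Iterating back to $n_0$, we get
\[
D_t\le1+\sum_sQ^{1+N(s,t)}e^{-c(t-s)/\vartheta}+Q^{1+N(n_0,t)}e^{-c(t-n_0)/\vartheta}D_{n_0},
\]
where the sum is over adaptation times $s\in(n_0,t)$. Each time in this range is an adaptation time with probability at most $C/\sqrt n$. For $3n/4\le t\le n$, independence of the coins and \eqref{mgf} give
\begin{equation}\label{D}
\EE D_t\le1+\frac C{\sqrt n}\sum_{l\ge1}e^{l(C/\sqrt n-c/\vartheta)}+e^{C\sqrt n-cn/\vartheta}\le2 .
\end{equation}

{\it Step 3: total variation.} Let $T$ be the larger of $\lceil3n/4\rceil$ and the last adaptation time strictly before $n$ (zero if there is none). Let
\[
\cG'=\cG\cap\{n-T\ge\Theta(\Gamma_n)\log^2n\}.
\]
Sum \eqref{contract}, with $(s,t)=(T,n)$, over the histories allowed by $\cG'$. Since $\EE D_T\le2n$ by \eqref{D},
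\[
|\PP(X_n\in B,\,\cG')-\pi(B)\PP(\cG')|\le2Qn\,e^{-c\log^2n}.
\]
On $\cG\setminus\cG'$, $T$ is an adaptation time and $\Theta(\Gamma_n)\le4\Theta(\Gamma_T)$. The coin tossed after an iteration is independent of the scales used in that iteration. Therefore
\[
\PP(\cG\setminus\cG')\le\frac C{\sqrt n}\sum_{1\le l\le n/4}\PP\big(4\Theta(\Gamma_{n-l})\log^2n>l\big)\le\frac{C\log^2n}{\sqrt n}\,\EE\min(\Theta_n^*,n).
\]
This is $O(n^{-\rho})$ by Proposition~\ref{scales}. Together with Step~1, it proves \eqref{tv}.

\smallskip{\it Step 4: the strong law.} Let $\bar f=f-\pi(f)$. For a stationary CMTM chain with $\Theta\le\vartheta$, Proposition~\ref{gap} bounds the variance of a sum of $l$ consecutive values of $\bar f$ by $Cl\vartheta$. (Constants may now depend on $f$.) Let $3n/4\le n'<n$, and cut $(n',n]$ at the adaptation times. For each piece $(s,s']$, apply Cauchy--Schwarz separately to each history. This gives
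\[
\EE\Big[\mathbf 1_{\cG}\Big|\sum_{s<t\le s'}\bar f(X_t)\Big|\ \Big|\ \text{coins}\Big]\le CD_s\sqrt{(s'-s)\vartheta}.
\]
For fixed $s$, the variable $D_s$, the event that a piece starts at $s$, and the wait until the next cut are independent. The wait has mean at most $C\sqrt n$, and the expected number of pieces is at most $C\sqrt n$. By \eqref{D},
\[
\EE\Big[\mathbf 1_{\cG}\Big|\sum_{n'<t\le n}\bar f(X_t)\Big|\Big]\le Cn^{3/4}\vartheta^{1/2}=Cn/\log^2n .
\]
Take $n_j=\lfloor z^j\rfloor$ with $1<z<4/3$, and use this bound with $(n',n)=(n_{j-1},n_j)$. Both $1/\log^2n_j$ and $n_j^{-\rho}$ are summable over large $j$. By the Borel--Cantelli lemma, the sum of $\bar f(X_t)$ over $(n_{j-1},n_j]$ is almost surely $o(n_j)$. So the averages converge to $\pi(f)$ along $n_j$. For $f\ge0$, monotonicity of the partial sums places all limit points of the full sequence in $[\pi(f)/z,z\pi(f)]$, as in \citet{etemadi}. Let $z\downarrow1$ along a sequence, and split a general $f$ into its positive and negative parts.
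\end{proof}

\begin{remark}
Conditions (B2) and (B3) and the restriction on $\beta$ are used only to control $\Theta_n^*$. If (A2) is kept and only (A1) is removed, then $\Theta_n^*$ is bounded. The same proof then gives the strong law and the rate $O(n^{-1/2}\log^4n)$ under (B1) alone, for every $m\ge3$ and every $\beta$.
\end{remark}

\subsection{Can the Bounds Always Be Dropped?}

Under (A1) and (A2), the tails of the target play no role. Without (A2) they do: if $|t|^\alpha\pi(x+t)$ grows with $|t|$, the selection step rewards long jumps even though they are almost never accepted.

\begin{theorem}\label{fail}
Let $d=1$, $m=20$, $\alpha=2.9$ and $\beta=100$. Let $\pi$ be the Student $t$ density with $\nu\in(0.9,1.9)$ degrees of freedom, for instance the Cauchy density. For $X_0=0$ and any initial scales, the algorithm of Section~\ref{sec:alg} satisfies
\[
\PP(X_n=0\text{ for all }n)>0 .
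\]
In particular, $X_n$ does not converge to $\pi$ in total variation. This remains true if (A1) is imposed with $0\in K$.
\end{theorem}

\begin{proof}
Condition on the coins. Almost surely $N_t\sim2\sqrt{t/\beta}$, by the strong law for independent indicators, so the epoch lengths satisfy $L_i=O(i^2)$. Consider an auxiliary process that selects and adapts as usual but stays at $0$, merely recording any acceptance. It agrees with ACMTM until the first acceptance. By \eqref{upper}, the probability of an acceptance in one iteration is at most $C/a$.

Put $\theta=1.9-\nu\in(0,1)$ and $u=(a/b)^{\theta/19}$. The ratio $w(0,t)/|t|^\theta$ increases with $|t|$ to a finite positive limit. Hence $p_j\le\EE|t_j/t_{20}|^\theta\le C(\sigma_j/b)^\theta$ for $j<20$, and $1-p_{20}\le Cu$. If $a\ge1$, the event that all $|Z_j|$ lie in $[1,2]$ shows that $p_1\ge cu^{19}$.

Within an epoch of length $100j$ the selections are independent. For $a\ge1$ and small $u$,
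\begin{align*}
\PP(S_{20}\le1/10)&\le2^{100j}(1-p_{20})^{90j}\le(Cu^{90})^j,\\
\PP(S_{20}>1/10,\ S_1\ge1/40)&\ge(p_1^3p_{20}^{97})^j\ge(cu^{57})^j .
\end{align*}
On the first event $a/b$ is multiplied by at most $4$. On the second it is multiplied by at most $1/2$. In the remaining case both $a$ and $b$ double, and by Markov's inequality this case has probability at least $1-Cu$. There is thus an $\varepsilon>0$ such that, in the region $\mathcal R=\{a\ge1,\ a/b\le\varepsilon\}$, the next scales $a',b'$ satisfy
\[
\EE\frac{a'}{b'}\le\frac ab,\qquad\EE\frac1{a'}\le\frac3{4a},
\]
whatever the length of the epoch. Suppose that epoch $I$ begins with $(a,b)\in\mathcal R$. The maximal inequality for nonnegative supermartingales bounds the probability of ever leaving $\mathcal R$. Adding the expected number of acceptances before leaving, we bound the probability of any acceptance from then on by
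\begin{equation}\label{escape}
\frac a{\varepsilon b}+\frac1a+\frac Ca\sum_{i\ge0}L_{I+i}(3/4)^i .
\end{equation}

At any iteration, any given trial can be selected and then rejected with positive probability. Indeed $\pi(y)<\pi(0)$ for $y\ne0$, and the other trial weights can be arbitrarily small. Selecting trial $20$ throughout an epoch doubles both scales. Selecting trial $1$ in $3\%$ of the iterations, and trial $20$ in the rest, doubles only $b$. Alternating these patterns for $2l$ epochs has positive probability, and multiplies both $a$ and $b/a$ by $2^l$ with no acceptance. For large $l$ the scales are then in $\mathcal R$, and \eqref{escape} is less than one. So the conditional probability of never moving is positive for almost every sequence of coins. Imposing (A1) only adds rejections.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Targets with Super-exponential Tails}

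The first inequality in \eqref{sv} below, together with (i), is the tail assumption of \citet{sv}.

\begin{proposition}\label{class}
Let $U\ge2$ be twice continuously differentiable. Suppose that, for some $p>1$ and all large $|x|$,
\begin{equation}\label{sv}
\langle x,\nabla U(x)\rangle\ge c|x|^p,\qquad\max_k\partial_k^2U(x)\le C|x|^{p-1}.
\end{equation}
Suppose also that either (i) $\langle x,\nabla U(x)\rangle\ge c|x|\,|\nabla U(x)|$ for all large $|x|$, or (ii) $U$ is convex along every coordinate line. Then (B1)--(B3) hold with $\lambda=\max(1/p,1-1/p)$.
\end{proposition}

\begin{proof}
Radial integration gives $U(x)\ge c(1+|x|)^p$, and (B2) follows. Applying \eqref{taylor} to one coordinate at a time, starting from the origin, gives $U(x)\le C(1+|x|)^{p+1}$. For large $|x|$, the derivative of $U$ in some coordinate direction is at most $-c|x|^{p-1}$. By the second bound in \eqref{sv}, at least half of this slope persists along a segment of some fixed length $\delta$. So (B1) holds with $g(x)=c|x|^{p-1}$.

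For (B3), let $U(x)\le h$, so that $|x|\le Ch^{1/p}$. Put $\phi(t)=U(x+te)$ and $R=C_1h^{1/p}$, with $C_1$ large. We claim that, for some constant $C_2\ge1$,
\begin{equation}\label{ray}
\phi'(t)\ge ct^{p-1}\text{ for }t\ge R,\qquad\max_{[0,R]}\phi\le\phi(C_2R).
\end{equation}
Under (ii), both statements follow from convexity, because $\phi(t)-\phi(0)\ge ct^p$ for $t\ge R$. Under (i), for $y=x+te$ with $t\ge R$,
\[
t\phi'(t)\ge\langle y,\nabla U(y)\rangle-|x|\,|\nabla U(y)|\ge\tfrac12\langle y,\nabla U(y)\rangle\ge ct^p .
\]
If $d=1$, the second statement in \eqref{ray} holds because $U$ is monotone in each tail. If $d\ge2$, (i) shows that outside a ball $U$ increases along any curve whose tangent is within a small fixed angle of the outward radial direction. For some constant $M$, a logarithmic spiral or ray of this kind joins $z$ to any $y$ with $|y|\ge M|z|$. Thus $U(z)\le U(y)$ for such points when $z$ is outside the ball. As $U$ is bounded inside the ball, the second statement follows.

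By \eqref{ray}, $t^\alpha e^{-\phi(t)}$ decreases on $[R,\infty)$, which proves (B3) for $t\ge R$. If $e^{-h}\le t\le R$ and $t'\ge C_3h^{1/p}$ with $C_3$ large, then
\[
\phi(t')-\phi(t)\ge\phi(t')-\phi(t'/2)\ge c(t')^p\ge\alpha(h+\log t')\ge\alpha\log(t'/t).
\]
This proves the remaining case.
\end{proof}

For example, Theorem~\ref{main} applies whenever $U$ is a nonconstant polynomial whose leading homogeneous part is positive away from the origin.

\subsection{Mixtures of Gaussians}

Let $\pi\propto\sum_ie^{-U_i}$ be any finite mixture of nondegenerate Gaussian densities on $\RR^d$. With $v_i=e^{-U_i}/\sum_le^{-U_l}$, we have
\[
\nabla U=\sum_iv_i\nabla U_i,\qquad\partial_k^2U\le\sum_iv_i\partial_k^2U_i .
\]
Hence \eqref{sv} and (i) hold with $p=2$, and $\lambda=1/2$. With $\beta=100$, Theorem~\ref{main} applies for $3\le m\le33$. For $m\le25$, which includes the recommended $m=20$, Lemma~\ref{kappa} shows that \eqref{tv} holds for every $\rho<1/4$. This covers the 2-, 4- and 20-dimensional mixtures simulated by \citet{yang}.

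\subsection{Regression Models}

The same conclusions hold when $U$ is a positive definite quadratic plus a $C^2$ function with bounded first and second derivatives. Examples are logistic regression, and linear regression with Student $t$ errors of fixed scale, each with a Gaussian prior. The second posterior may be multimodal. By (ii), the conclusions also hold for every strongly convex $C^2$ function $U$ with bounded Hessian.

\section{Conclusion and Discussion}\label{sec:disc}

For the targets considered here, ACMTM is valid with no truncation of the state space and no bounds on the scales. The proof avoids Containment. It uses instead the fact that each adaptation has finitely many outcomes, which limits how far the adaptations can push the chain even before anything is known about its mixing.

There is a gap between Theorems~\ref{main} and~\ref{fail}. We have not treated exponential tails, or polynomial tails for which the weights tend to zero. The banana-shaped and variance components examples of \citet{yang} do not satisfy (B1) and remain open. We do not know whether the restriction $\beta\ge3m$ is needed, and we do not claim that $\rho_*$ is the best exponent. For very heavy tails, Theorem~\ref{fail} shows that a safeguard on the scales should be kept.

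\end{document}
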